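# LIPSCHITZ NONLINEAR FUNCTIONALS AND EMPIRICAL SOLUTIONS: SHARP RATES FOR ALMOST EVERY PERTURBATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study empirical solutions, based on independent samples, of the problem $\min \mathsf E g(x,\xi,\mathsf E h(x,\xi))$ over a compact subset of $R^n$. The functions $g,h$ are only assumed Lipschitz in $x$ and in the inner expectation, with square-integrable bounds. We perturb the problem by a linear term and by a constant shift of the inner expectation. For almost every perturbation the solution is unique, the empirical optimal value is asymptotically normal, and the mean squared errors $e_N$ of the empirical solutions satisfy $\sqrt N e_N\to0$ and $\sum e_N/\sqrt N<\infty$. This series test is sharp for the class. For each nonincreasing $r_N$ with $\sum r_N/\sqrt N<\infty$ there is a one-dimensional strongly convex problem in which every estimator has risk at least of order $r_N$, on average over any positive-measure subset of a square of perturbations. An upper bound of order $\alpha\in(1,2)$ on second differences in the shift gives the sharp exponent $\alpha/2$ for the averaged risk. If $\alpha=2$, or if the problem is jointly convex in the decision and the shift, the empirical solutions are $\sqrt N$-asymptotically normal for almost every perturbation.

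**Keywords:** Stochastic optimization, nonlinear functionals, empirical solutions, generic convergence rate, asymptotic normality, Markowitz model.

## 1. INTRODUCTION

Let $\xi$ be an $s$-dimensional random vector on a probability space $(\Omega,\mathcal S,P)$, with distribution function $F$. Let $F^N$ be the empirical distribution function of an independent sample $\xi^1,\dots,\xi^N$ from $F$, and let $X\subset R^n$ be nonempty and compact. For a real function $g$, an $R^m$-valued function $h$ and a distribution function $G$, consider the problem:

Find
$$\varphi(G)=\min\{\mathsf E_G\, g(x,\xi,\mathsf E_G h(x,\xi))\mid x\in X\}.\tag{1}$$

The true problem has $G=F$ and the empirical one has $G=F^N$. The objective is nonlinear in $G$. For a loss $h=f$ and a constant $\theta\ge0$, the choices
$$g=f+\theta(f-y)^2,\qquad g=f+\theta|f-y|\tag{2}$$
give the mean–variance and the mean–absolute deviation criteria. With $f(x,z)=-z\cdot x$ these are the models of Markowitz and of Konno and Yamazaki [14].

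Kaňková [10] considered (1) with $g$ Lipschitz in $y$. She also obtained convergence rates for the Markowitz model under exponential marginal tails; see [11] for heavy tails. Rates for general compound problems were proved by Ermoliev and Norkin [7]. Limit laws for optimal values were proved by Dentcheva, Penev and Ruszczyński [4] under differentiability assumptions. Results on the solutions require further regularity of the true problem, see e.g. [3], [13], [15], [18]. Such conditions concern the unknown solution and can rarely be checked.

A classical response, due to Spingarn and Rockafellar [19], is to prove that regularity holds for almost every member of a canonically perturbed family. Drusvyatskiy, Ioffe and Lewis [6] did this for semialgebraic composite problems. We use the same perturbations, a tilt $v\in R^n$ and a shift $w\in R^m$:

Find
$$\varphi_{v,w}(G)=\min\{\mathsf E_G\, g(x,\xi,\mathsf E_G h(x,\xi)+w)-v\cdot x\mid x\in X\}.\tag{3}$$

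If the data contain an additive term of $h$ and the coefficients of a linear cost, then $(v,w)$ is just a translation of $F$. Denote the solution set of (3) by $\mathcal X_{v,w}(G)$, and put
$$d_N(v,w)=\max\{|x-x'|: x\in\mathcal X_{v,w}(F^N),\ x'\in\mathcal X_{v,w}(F)\}.$$

Under quadratic growth, a uniform error $\varepsilon$ in the objective moves the solution by $O(\sqrt\varepsilon)$ [18]. The elementary bound for (3) is therefore $\mathsf E d_N^2=O(N^{-1/2})$, far from the classical $N^{-1}$. Lipschitz functions are differentiable almost everywhere, so one might expect the slow rate to occur only at exceptional parameters. We show that Lipschitz dependence on the measure does give classical behaviour of the optimal value almost everywhere, but not of the solution, and we find exactly what remains true.

Under the Lipschitz and second-moment assumptions A.1, A.2 below, we prove the following.

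- For almost every $(v,w)$ the optimal value is asymptotically normal, $\sqrt N\,\mathsf E d_N^2\to0$, and $\sum_N N^{-1/2}\mathsf E d_N^2<\infty$ (Theorem 1).
- Every nonincreasing rate permitted by this series is a lower bound, in some strongly convex problem, for the averaged risk of all estimators (Theorem 2). In particular, an error of order $N^{-1/4}(\log N)^{-\gamma}$ can persist in this averaged sense if and only if $\gamma>1/2$.
- A one-sided second-difference bound of order $\alpha\in(1,2)$ in $w$ improves the averaged squared error to $N^{-\alpha/2}$, and this exponent is sharp (Theorems 1 and 2).
- For $\alpha=2$, or under joint convexity in $(x,w)$, the solutions are $\sqrt N$-asymptotically normal for almost every $(v,w)$ (Theorem 3). No differentiability or constraint qualification is assumed.

The dimensions are fixed throughout, and constants depend on the problem.

Several ideas are borrowed. Generic quadratic growth is a known consequence of Alexandrov's theorem, cf. [1]. Lemma 3 is an anisotropic relative of Dorronsoro's square-function estimate for Lipschitz functions [5]. Integration by parts for gradients of convex functions appears in [2]. The peeling in Lemma 2 is that of Kim and Pollard [12].

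## 2. PROBLEM ANALYSIS

The symbol $|\cdot|$ denotes the Euclidean norm, and "almost every" refers to Lebesgue measure. The functions $g,h$ are Borel in $z$. We assume:

**A.1** There is $L$ with $\mathsf E_FL^2(\xi)<\infty$ such that, for $x,x'\in X$,
$$|h(x,z)|\le L(z),\qquad |h(x,z)-h(x',z)|\le L(z)|x-x'|.$$

**A.2** For every $R$ there is $L_R$ with $\mathsf E_FL_R^2(\xi)<\infty$ such that, for $x,x'\in X$ and $|y|,|y'|\le R$,
$$|g(x,z,y)|\le L_R(z),\qquad |g(x,z,y)-g(x',z,y')|\le L_R(z)(|x-x'|+|y-y'|).$$

Put
$$H(x)=\mathsf E_Fh(x,\xi),\qquad \Psi(x,w)=\mathsf E_Fg(x,\xi,H(x)+w),$$
$$V(v,w)=-\varphi_{v,w}(F)=\max_{x\in X}\{v\cdot x-\Psi(x,w)\}.$$
The functions $\Psi$ and $V$ are Lipschitz on bounded sets, and $V$ is convex in $v$. Some assertions use one of two additional conditions.

**A.3($\alpha$)** For every $R$ there is $C$ such that, for $x\in X$ and $|w|,|e|\le R$,
$$\Psi(x,w+e)+\Psi(x,w-e)-2\Psi(x,w)\le C|e|^\alpha.$$

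**A.4** $X$ is convex and $\Psi$ is jointly convex in $(x,w)$.

Let $A_k$ be the set of $(v,w)$ with $|v|,|w|\le k$ for which some $x^*\in X$ satisfies
$$\Psi(x,w)-v\cdot x\ \ge\ \Psi(x^*,w)-v\cdot x^*+|x-x^*|^2/k\qquad(x\in X).\tag{4}$$
These sets are compact and increase with $k$. On $A_k$ the point $x^*$ is the unique solution of the true problem. We write $y^*=H(x^*)+w$.

**Lemma 1.** Under A.1 and A.2, the complement of $\bigcup_kA_k$ is a null set.

**Proof.** Fix $w$. By Alexandrov's theorem [8], the convex Lipschitz function $V(\cdot,w)$ has a second-order expansion at almost every $v$. At such a point the maximizer is $x^*=\nabla_vV$, and $V(v+a,w)\le V(v,w)+a\cdot x^*+C|a|^2$ for all $a$. Hence
$$\Psi(x,w)-v\cdot x\ge a\cdot x-V(v+a,w)\ge -V(v,w)+a\cdot(x-x^*)-C|a|^2 .$$
Take $a=(x-x^*)/(2C)$ and apply Fubini's theorem. □

**Lemma 2.** Let $T$ be a bounded subset of a Euclidean space. Let $\psi(t,z)$ be bounded and Lipschitz in $t\in T$, with square-integrable bounds, and put $\nu_N(t)=(\mathsf E_{F^N}-\mathsf E_F)\psi(t,\xi)$. Then, uniformly in $t_0\in T$, $r>0$ and $0<\eta\le1$,
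$$\mathsf E\sup\{|\nu_N(t)-\nu_N(t')|^2: t,t'\in T\cap B(t_0,r),\ |t-t'|\le\eta r\}\le C r^2\eta^2\log(2/\eta)/N.\tag{5}$$
Moreover:

1. $\mathsf E\sup_T|\nu_N|^2\le C/N$;
2. the variable $K_N=\sup_t|\nu_N(t)-\nu_N(t_0)|/(|t-t_0|+N^{-1})$ satisfies $\mathsf EK_N^2\le C\log(2N)/N$;
3. $\sup_t\{|\nu_N(t)-\nu_N(t_0)|-c|t-t_0|^2\}=O_P(N^{-1})$ for each $c>0$.

**Proof.** Symmetrize. Given the sample, the Rademacher process is sub-Gaussian for the metric $N^{-1/2}(\mathsf E_{F^N}\ell^2)^{1/2}|t-t'|$, where $\ell$ is the Lipschitz bound. Dudley's inequality [20, Section 2.2] gives (5), and assertion 1 follows.

Let $S(r)=\sup_{|t-t_0|\le r}|\nu_N(t)-\nu_N(t_0)|$, so that $\mathsf ES(r)^2\le Cr^2/N$. Summing over the $O(\log 2N)$ radii $2^j/N$ gives assertion 2. For $r_j=2^j/\sqrt N$, Chebyshev's inequality gives $P\{S(r_j)>cr_j^2/4\}\le C4^{-j}$. So, with probability at least $1-C4^{-J}$, the supremum in assertion 3 is at most $S(r_J)=O_P(N^{-1})$. □

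Define
$$Z_N(x)=(\mathsf E_{F^N}-\mathsf E_F)h(x,\xi),\qquad \zeta_N(x,y)=(\mathsf E_{F^N}-\mathsf E_F)g(x,\xi,y),\qquad \rho_N=N^{-1/2}+\max_X|Z_N|.$$
By Lemma 2, $\mathsf E\rho_N^2\le C/N$, and so $P\{\rho_N>1\}\le C/N$. The objective of the empirical problem (3) is
$$\Phi_N(x)=\Psi(x,w+Z_N(x))-v\cdot x+\zeta_N(x,H(x)+w+Z_N(x)).\tag{6}$$

Fix $k$. From now on, constants may depend on $k$, but not on $N$. Until Theorem 3 they are also uniform in $(v,w)\in A_k$.

Apply Lemma 2 to $(Z_N,\zeta_N)$ on $X\times\{|y|\le k+1+\max|H|\}$ with $t_0=(x^*,y^*)$. On the event $\{\rho_N\le1\}$, for any $x,x^\circ\in X$ and $\delta=Z_N(x^\circ)$, we obtain
$$\big|\Phi_N(x)-[\Psi(x,w+\delta)-v\cdot x]-\zeta_N(x^*,y^*)\big|\le CK_N\big(|x-x^*|+|x^\circ-x^*|+\rho_N\big).\tag{7}$$
Thus sampling acts mainly as a random displacement $\delta$ of the shift.

## 3. SOME AUXILIARY ASSERTIONS

The solution of (3) may be discontinuous in $(v,w)$, so we pass to a proximal parametrization. On $\operatorname{conv}X$ let
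$$\Psi^c(x,w)=\min\Big\{\sum\lambda_i\Psi(x_i,w):\ x=\sum\lambda_ix_i,\ x_i\in X,\ \lambda_i\ge0,\ \sum\lambda_i=1\Big\}.$$
This function is convex and lower semicontinuous in $x$. It is locally Lipschitz in $w$, uniformly in $x$. Inequality (4) holds for $\Psi^c$ too, because its right-hand side is convex in $x$. Put
$$W(u,w)=\max_{x\in\operatorname{conv}X}\{u\cdot x-\Psi^c(x,w)-|x|^2/2\},$$
and let $p(u,w)$ be the maximizer. We use the following standard properties of proximal maps [17]:

- $p=\nabla_uW$, and both $p$ and $u-p$ are 1-Lipschitz in $u$;
- $p(u,w)=x$ if and only if $x$ minimizes $x'\mapsto\Psi^c(x',w)-(u-x)\cdot x'$;
- $W$ is locally Lipschitz, and by strong concavity $|p(u,w)-p(u,w')|^2\le C|w-w'|$ locally.

To $(v,w)\in A_k$ we associate the point $u=v+x^*$, so that $p(u,w)=x^*$. The inverse map $v=u-p(u,w)$ is 1-Lipschitz in $u$ and does not increase measure. Therefore, for every Borel function $\Theta\ge0$,
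$$\int_{A_k}\Theta(v+x^*,w)\,dv\,dw\le\int\Theta(u,w)\,du\,dw.\tag{8}$$

Choose a smooth compactly supported $\chi\ge0$ that equals one near $\{|u|\le k+\max_X|x|,\ |w|\le k+1\}$. Set $\tilde W=\chi W$ and $\tilde p=\nabla_u\tilde W$. The function $\tilde p$ is globally Lipschitz in $u$ and $\frac12$-Hölder in $w$. Define
$$\mu(\rho)=\sup_{|e|\le\rho}\int|\tilde p(u,w+e)-\tilde p(u,w)|^2\,du\,dw.$$
The triangle inequality gives $\mu(t\rho)\le(1+t)^2\mu(\rho)$ for $t>0$.

**Lemma 3.** Under A.1 and A.2,
$$\sum_{j\ge0}2^j\mu(2^{-j})<\infty.\tag{9}$$
If, moreover, A.3($\alpha$) holds with $1<\alpha\le2$, then $\mu(\rho)\le C\rho^\alpha$ for $\rho\le1$.

**Proof.** Let $\widehat W(\eta,\tau)$ be the unitary Fourier transform of $\tilde W(u,w)$. By Plancherel's theorem,
$$\mu(\rho)\le\int\min(4,\rho^2|\tau|^2)\,|\eta|^2|\widehat W|^2 .$$
We have $\sum_j2^j\min(4,4^{-j}|\tau|^2)\le C|\tau|$ and $2|\tau||\eta|^2\le|\tau|^2+|\eta|^4$. So the sum in (9) is at most
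$$C\big(\|\nabla_w\tilde W\|_2^2+\|\operatorname{div}_u\tilde p\|_2^2\big).$$
Both functions are bounded and compactly supported, which proves (9).

Write $\Delta_e^2$ for the symmetric second difference in $w$, with $|e|\le1$. Condition A.3($\alpha$) passes to $\Psi^c$: use at $w\pm e$ the representation of $x$ that is optimal at $w$. Using at $w\pm e$ the maximizer $p(u,w)$, we then get $\Delta_e^2W\ge-C|e|^\alpha$ locally. Since $W$ is locally Lipschitz,
$$\Delta_e^2\tilde W=\chi\Delta_e^2W+O(|e|^2)\ge-C|e|^\alpha .$$
This function has integral zero and is supported in a fixed compact set, so $\|\Delta_e^2\tilde W\|_1\le C|e|^\alpha$. Finally, integration by parts gives
$$\int|\tilde p(u,w+e)-\tilde p(u,w)|^2=-\int\tilde p\cdot\Delta_e^2\tilde p=\int(\operatorname{div}_u\tilde p)\,\Delta_e^2\tilde W\le C|e|^\alpha.\qquad\square$$

Let $\mathcal M$ be the centered Hardy–Littlewood maximal operator in the variable $u$.

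**Lemma 4.** Let A.1, A.2 hold, $(v,w)\in A_k$, $u=v+x^*$ and $|\delta|\le1$. Put $q_\delta=|\tilde p(\cdot,w+\delta)-\tilde p(\cdot,w)|$. If $x\in X$ minimizes $x'\mapsto\Psi(x',w+\delta)-v\cdot x'$ over $X$ up to an error $\varepsilon$, then
$$|x-x^*|\le C\big(\mathcal Mq_\delta(u)+\sqrt\varepsilon\big).$$

**Proof.** Put $u'=v+x$ and $r=|x-x^*|=|u'-u|$. The point $x$ is an $\varepsilon$-minimizer of the strongly convex function
$$x'\mapsto\Psi^c(x',w+\delta)-v\cdot x'+|x'-x|^2/2,$$
whose minimizer is $p(u',w+\delta)$. Hence $|x-p(u',w+\delta)|\le\sqrt{2\varepsilon}$.

The point $x''=p(u',w)$ minimizes $x'\mapsto\Psi^c(x',w)-(v+x-x'')\cdot x'$. Comparing it with $x^*$ and using (4), we get
$$|x''-x^*|^2/k\le(x-x'')\cdot(x''-x^*).$$
Consequently
$$r\le(k+1)|x-x''|\le(k+1)\big(q_\delta(u')+\sqrt{2\varepsilon}\big).$$
Either $r\le2(k+1)\sqrt{2\varepsilon}$, and we are done, or $q_\delta(u')\ge r/(2k+2)$. In the second case the Lipschitz function $q_\delta$ is at least $r/(4k+4)$ on a ball $B(u',cr)\subset B(u,2r)$. Thus $\mathcal Mq_\delta(u)\ge c'r$. □

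The last lemma supplies the example for the lower bound. It needs oscillations on all scales with amplitudes that are only square-summable. A stopping rule keeps the relevant derivatives bounded.

Fix a smooth function $b$ supported in $(0,1)^2$, and a nondegenerate rectangle $I\subset(0,1)\times(0,\frac12)$, such that
$$|\partial_1b(t_1,t_2+\tfrac12)-\partial_1b(t_1,t_2)|\ge1\quad\text{on } I.$$
For integers $B\le\Gamma\le B^2$, let $\mathcal D_j$ be the partition of $[0,1)^2$ into rectangles of size $B^{-j}\times\Gamma^{-j}$. Let $E_j$ be the union of the rescaled copies of $I$ in these rectangles, and put $e_j=\Gamma^{-j}/2$.

**Lemma 5.** Let $B$ and $\Gamma/B$ exceed a sufficiently large constant depending only on $b$. If $a_j>0$, $\sum a_j^2\le1$ and $\frac12\le a_{j+1}/a_j\le2$, then there are a function $U(x,y)$ supported in $[0,1]^2$ and a Borel function $\kappa$, positive almost everywhere on $[0,1)^2$, such that:

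1. $U$ is $\frac12$-Lipschitz in $y$, and $\partial_xU$ is continuous and $\frac12$-Lipschitz in $x$;
2. $|\partial_xU(x,y+e_j)-\partial_xU(x,y)|\ge\kappa(x,y)\,a_jB^{-j}$ for all $j$ and $(x,y)\in E_j$;
3. if $1<\alpha<2$ and $\Gamma^\alpha\le B^2$, then the second differences of $U$ in $y$ with step $e$ are $O(|e|^\alpha)$.

**Proof.** On the rectangle of $\mathcal D_j$ with lower left corner $(x_0,y_0)$ put
$$U_j(x,y)=\kappa_ja_jB^{-2j}\,b\big(B^j(x-x_0),\Gamma^j(y-y_0)\big).$$
The weights $\kappa_j$ are constant on the rectangles of $\mathcal D_j$. They will be chosen below with $\kappa_0=1$ and $\kappa_{j+1}\in\{\kappa_j,\kappa_j/2\}$. In particular, $\kappa_ja_j\le4^{J-j}\kappa_Ja_J$ for $j\le J$.

The vector $Y_j=(\partial_x^2U_j,\partial_yU_j)$ has mean zero on each rectangle of $\mathcal D_j$. On a rectangle of $\mathcal D_J$ with $J\ge j$, its oscillation is at most $C\kappa_ja_jB^{j-J}$. For $B\ge8$ it follows that $S_J=\sum_{j\le J}Y_j$ oscillates there by at most $C\kappa_Ja_J$.

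Let $M_J$ be the average of $S_J$ over the rectangles of $\mathcal D_J$. It is also the average of $S_{J-1}$, so it is known before $\kappa_J$ is chosen. With respect to Lebesgue measure, $(M_J)$ is a martingale with $M_0=0$ and
$$|M_{J+1}-M_J|+|S_J-M_J|\le C\kappa_Ja_J.$$

Put $\sigma_0=0$. Let $\sigma_{l+1}$ be the first $J>\sigma_l$ with $|M_J-M_{\sigma_l}|>2^{-l/2}$, and set $\kappa_J=2^{-l}$ for $\sigma_l\le J<\sigma_{l+1}$. Then everywhere
$$|M_J|\le\sum_l(2^{-l/2}+C2^{-l}),$$
so the sums $S_J$ are uniformly bounded.

The martingale increments between $\sigma_l$ and $\sigma_{l+1}$ have total variance at most $C4^{-l}$. By Chebyshev's inequality, $\{\sigma_{l+1}<\infty\}$ has measure at most $C2^{-l}$. Hence $\kappa_\infty=\lim\kappa_j$ is positive almost everywhere.

Set $U=\epsilon\sum_jU_j$. This series and its $x$-derivative converge uniformly. Since the $S_J$ are bounded, assertion 1 holds for small $\epsilon>0$.

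For $(x,y)\in E_j$, the points $(x,y)$ and $(x,y+e_j)$ lie in the same rectangle of $\mathcal D_j$. Measure the increments of $\partial_xU_i$ between them in units of $\kappa_ja_jB^{-j}$. The increment is at least $1$ for $i=j$, at most $C(4B/\Gamma)^{j-i}$ for $i<j$, and at most $C(2/B)^{i-j}$ for $i>j$. Here $C$ depends only on $b$. The terms with $i\ne j$ therefore total at most $\frac12$, and assertion 2 holds with $\kappa=\epsilon\kappa_\infty/2$.

Finally, the second differences in assertion 3 are at most $C\sum_j\Gamma^{-\alpha j}\min(1,\Gamma^{2j}e^2)\le C|e|^\alpha$. □

## 4. CONVERGENCE RATE

**Theorem 1.** Let $X$ be compact, let the sample be independent, and let A.1, A.2 hold. Then for every $k$
$$\sum_{N\ge1}N^{-1/2}\int_{A_k}\mathsf E d_N^2\,dv\,dw<\infty.\tag{10}$$
For almost every $(v,w)$ the true solution $x^*$ is unique, and

1. $\sum_NN^{-1/2}\,\mathsf E d_N^2<\infty$;
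2. $N^{1/2}\,\mathsf E d_N^2\to0$;
3. the gradient $\lambda=\nabla_w\varphi_{v,w}(F)$ exists, and
$$\varphi_{v,w}(F^N)-\varphi_{v,w}(F)=(\mathsf E_{F^N}-\mathsf E_F)\big[g(x^*,\xi,y^*)+\lambda\cdot h(x^*,\xi)\big]+o_P(N^{-1/2}).$$

If, moreover, A.3($\alpha$) holds with $1<\alpha<2$, then $\int_{A_k}\mathsf E d_N^2\,dv\,dw=O(N^{-\alpha/2})$ for every $k$.

**Proof.** Since $d_N$ is bounded, the event $\{\rho_N>1\}$ contributes $O(1/N)$ to $\mathsf E d_N^2$. We work on its complement, with $(v,w)\in A_k$ and $u=v+x^*$.

*Step 1: a pointwise bound.* Let $x^\circ\in X$ and $\delta=Z_N(x^\circ)$. Let $x_\delta$ solve the true problem with parameters $(v,w+\delta)$. By Lemma 4, $|x_\delta-x^*|\le C\mathcal Mq_\delta(u)$.

Apply (7) at $x_\delta$ and at an empirical solution. The latter is then an $\varepsilon$-minimizer in the sense of Lemma 4, with
$$\varepsilon\le CK_N\big(d_N+\mathcal Mq_\delta(u)+|x^\circ-x^*|+\rho_N\big).$$
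Apply Lemma 4 again and absorb the term $K_Nd_N$. This gives
$$d_N^2\le C\big[(\mathcal Mq_\delta(u))^2+|x^\circ-x^*|^2+K_N^2+\rho_N^2\big].\tag{11}$$

*Step 2: integration over the parameters.* For $0<\rho\le1$, let $D_\rho(u,w)$ be the mean of $|\tilde p(u,w+e)-\tilde p(u,w)|$ over $|e|\le2\rho$. Put $T_\rho=\mathcal MD_\rho$, so that $T_\rho\ge D_\rho$. Jensen's inequality and the maximal theorem give
$$\int T_\rho^2\,du\,dw\le C\mu(\rho).\tag{12}$$
Let $|\delta|\le\rho$. Compare both $\tilde p(\cdot,w+\delta)$ and $\tilde p(\cdot,w)$ with $\tilde p(\cdot,w+e)$, and average over $|e|\le\rho$. We get
$$\mathcal Mq_\delta(u)\le2^m\big[T_\rho(u,w)+T_\rho(u,w+\delta)\big].\tag{13}$$

The natural choice $x^\circ=x^*$ would make $\delta$ an irregular function of $w$, so we freeze it on small cubes. Fix the sample, put $\rho=\rho_N$, and partition $R^m$ into congruent cubes of diameter $\rho$. Let $x^\circ(u,w)$ be a measurably chosen nearest point of $X$ to the mean of $\tilde p(u,\cdot)$ over the cube containing $w$. Put $\delta(u,w)=Z_N(x^\circ(u,w))$.

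Since $x^*=\tilde p(u,w)\in X$, we have $|x^\circ-x^*|\le CD_\rho(u,w)$. Thus (11) and (13) yield
$$d_N^2\le C\big[\Theta(u,w)+K_N^2+\rho_N^2\big],\qquad \Theta(u,w)=T_\rho(u,w)^2+T_\rho(u,w+\delta(u,w))^2 .$$
For fixed $u$, the map $w\mapsto w+\delta(u,w)$ translates each cube by a vector of length at most $\rho$. The translated cubes have overlap bounded in terms of $m$ alone. Hence $\int\Theta\le C\mu(\rho_N)$ by (12).

Now use (8), Lemma 2 and the inequality $\mu(\rho_N)\le(1+\sqrt N\rho_N)^2\mu(N^{-1/2})$. Taking expectations, we obtain
$$\int_{A_k}\mathsf E d_N^2\,dv\,dw\le C\Big[\mu(N^{-1/2})+\frac{\log2N}{N}\Big].\tag{14}$$
Grouping the terms with $4^j\le N<4^{j+1}$ gives
$$\sum_NN^{-1/2}\mu(N^{-1/2})\le3\sum_j2^j\mu(2^{-j}).$$
So (14) and Lemma 3 prove (10) and the bound under A.3($\alpha$). Lemma 1 then gives uniqueness and assertion 1.

*Step 3: assertion 2.* We have $T_\rho\le C\sqrt\rho$, and $T_\rho$ is $\frac12$-Hölder in $w$ with a constant independent of $\rho$. Put
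$$t_j(u,w)=2^{j/2}\max_{|\delta|\le2^{-j}}T_{2^{-j}}(u,w+\delta)\le C.$$
The function $T_{2^{-j}}(u,\cdot)$ is at least half of this maximum on a ball of radius $c\,t_j^22^{-j}\le 2^{-j}$ around the maximizing point. Therefore $t_j^{2+2m}$ is at most $C2^j$ times the mean of $T_{2^{-j}}(u,w+\delta)^2$ over $|\delta|\le2^{1-j}$.

By (12) and (9), $\sum_j\int t_j^{2+2m}<\infty$. By (8), $t_j(u,w)\to0$ for almost every $(v,w)\in A_k$. At such a point (13) shows that for each $\eta>0$ there is $C_\eta$ with
$$\sup_{|\delta|\le\rho}(\mathcal Mq_\delta(u))^2\le\eta\rho+C_\eta\rho^2\qquad(\rho\le1).$$
Now (11) with $x^\circ=x^*$ gives $\limsup\sqrt N\,\mathsf E d_N^2\le C\eta$, and $\eta$ is arbitrary.

*Step 4: assertion 3.* Take $x^\circ=x^*$ and $\delta=Z_N(x^*)$. Since $q_\delta\le C|\delta|^{1/2}$, both $d_N$ and $|x_\delta-x^*|$ are $O_P(N^{-1/4})$. By (7) and Lemma 2,
$$\varphi_{v,w}(F^N)=\varphi_{v,w+\delta}(F)+\zeta_N(x^*,y^*)+o_P(N^{-1/2}).$$
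By Rademacher's theorem [8], $V$ is differentiable almost everywhere. Expanding in $\delta=O_P(N^{-1/2})$ completes the proof. □

For the converse let $n=m=s=1$, $X=[0,1]$ and $h(x,z)=z$. Let $F$ be standard normal, and let $g=g(x,y)$ not depend on $z$. The shift $w$ is then the unknown mean of the observations $\xi^i+w$. An *estimator* is any Borel function $\tilde x_N(v,\xi^1+w,\dots,\xi^N+w)$, and it may use $g$. The empirical solution is one such estimator. Write $x(v,w)$ for the true solution and
$$\mathcal R_N(v,w)=\mathsf E|\tilde x_N-x(v,w)|^2 .$$

**Theorem 2.** If

1. $r_N>0$ is nonincreasing,
2. $\sum_NN^{-1/2}r_N<\infty$,

then there is a Lipschitz function $g$, strongly convex in $x$ uniformly in $y$, such that for every sequence of estimators and every Borel set $A\subset[0,1]^2$ of positive measure
$$\liminf_{N\to\infty}\ \frac1{r_N}\int_A\mathcal R_N\,dv\,dw>0.\tag{15}$$
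If $1<\alpha<2$ and $\beta>\alpha/2$, then for $r_N=N^{-\beta}$ the function $g$ can be chosen so that A.3($\alpha$) also holds.

**Proof.** Take $g(x,y)=x^2/2+U(x,y)$ with $U$ from Lemma 5; the parameters are chosen at the end. Assumptions A.1 and A.2 hold, and $g$ is $\frac12$-strongly convex in $x$.

For each $w$, the map $x\mapsto x+\partial_xU(x,w)$ is an increasing bijection of $[0,1]$ with slopes in $[\frac12,\frac32]$. Its inverse is $x(\cdot,w)$. Hence the map $\Xi(x,w)=(x+\partial_xU(x,w),w)$ changes measures by a factor in $[\frac12,\frac32]$. If $(v,w)=\Xi(x,w)$ with $(x,w)\in E_j$, then Lemma 5 gives
$$|x(v,w+e_j)-x(v,w)|\ge\tfrac23\,\kappa(x,w)\,a_jB^{-j}.\tag{16}$$

Let $\Gamma^{2(j-1)}<N\le\Gamma^{2j}$. Then $\sqrt Ne_j\le\frac12$, so the laws of the observations at $w$ and at $w+e_j$ are at total variation distance at most $\frac14$. Integrate the inequality $|t-a|^2+|t-a'|^2\ge|a-a'|^2/2$ against the minimum of the two densities. This gives
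$$\mathcal R_N(v,w)+\mathcal R_N(v,w+e_j)\ge\tfrac14|x(v,w+e_j)-x(v,w)|^2.\tag{17}$$

Choose $c>0$ so that $A'=\Xi^{-1}(A)\cap\{\kappa\ge c\}$ has positive measure. Approximating $A'$ by unions of rectangles from the partitions $\mathcal D_i$, we see that
$$\operatorname{vol}(A'\cap E_j)\to\operatorname{vol}(I)\operatorname{vol}(A').$$
By continuity of translations, the set of $(v,w)\in A$ with $(v,w+e_j)\notin A$ has measure tending to zero. So the points of $\Xi(A'\cap E_j)$ whose translates remain in $A$ form a set of measure bounded away from zero for large $j$. Integrating (17) over this set and using (16), we get for all large $N$
$$\int_A\mathcal R_N\,dv\,dw\ge c_A\,a_j^2B^{-2j},\qquad c_A>0.\tag{18}$$

For the first assertion take $\Gamma=B^2$, $N_j=B^{4(j-1)}$ and $\tilde a_j^2=B^{2j}r_{N_j}$ for $j\ge1$. Monotonicity gives, for $j\ge2$,
$$\sum_{N_{j-1}<N\le N_j}N^{-1/2}r_N\ge\tfrac12B^{-2}\tilde a_j^2,$$
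so $\sum\tilde a_j^2<\infty$. Let $a_j=c\sum_i2^{-|i-j|}\tilde a_i$ with $c$ small. This sequence satisfies the hypotheses of Lemma 5, and $a_j^2B^{-2j}\ge c^2r_N$ for $N>N_j$. Now (18) implies (15).

For the second assertion take $a_j=1/(2j+2)$ and $\Gamma=\lfloor B^{2/\alpha}\rfloor$. Choose $B$ so large that Lemma 5 applies and $\log B/\log\Gamma<\beta$. Then $a_j^2B^{-2j}\ge cN^{-\beta}$ in the range of $N$ considered, and A.3($\alpha$) follows from Lemma 5. □

**Corollary.** Let $r_N>0$ be nonincreasing. The following are equivalent:

1. there are a problem satisfying A.1, A.2 and a parameter set of positive measure such that, on each of its Borel subsets $A$ of positive measure, $\liminf r_N^{-1}\int_A\mathsf E d_N^2\,dv\,dw>0$;
2. $\sum_NN^{-1/2}r_N<\infty$.

**Proof.** To pass from 1 to 2, intersect the parameter set with a large $A_k$ and use (10). The converse is Theorem 2. □

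The last theorem describes two situations in which the classical rate returns.

**Theorem 3.** Let $X$ be compact and the sample independent. If

1. A.1 and A.2 hold,
2. either A.3(2) or A.4 holds,

then for almost every $(v,w)$ there is a square-integrable function $\iota:R^s\to R^n$ such that every measurable choice $\hat x_N\in\mathcal X_{v,w}(F^N)$ satisfies
$$\hat x_N-x^*=(\mathsf E_{F^N}-\mathsf E_F)\,\iota(\xi)+o_P(N^{-1/2}).$$
In particular, $\sqrt N(\hat x_N-x^*)$ has a centered, possibly degenerate, normal limit.

**Proof.** *Step 1: choice of the parameters.* Under A.3(2), the function $V+C|w|^2$ is locally jointly convex, and Alexandrov's theorem applies.

Under A.4, $V$ is finite, convex in $v$ and concave in $w$. The operator $\partial_vV\times\partial_w(-V)$ is then maximal monotone [17], hence differentiable almost everywhere by Mignot's theorem [16]. We integrate its expansion along rays.

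In both cases, at almost every $(v,w)$,
$$V(v+a,w+b)=V+x^*\!\cdot a-\lambda\cdot b+\tfrac12a^\top V_{vv}a+a^\top V_{vw}b+\tfrac12b^\top V_{ww}b+o(|a|^2+|b|^2),\tag{19}$$
where $V_{vv}$ is positive semidefinite.

Fix a Borel selection $x(\cdot,\cdot)$ of true solutions. Each solution is a $v$-subgradient of $V$. Compare (19) at $(a,b)$ and at $(a+\eta(|a|+|b|)e,b)$ for unit vectors $e$, and let $\eta\downarrow0$. This gives
$$x(v+a,w+b)=x^*+V_{vv}a+V_{vw}b+o(|a|+|b|).\tag{20}$$

For fixed $z$, the maps
$$(v,w)\mapsto h(x(v,w),z),\qquad (v,w)\mapsto g\big(x(v,w),z,H(x(v,w))+w\big)$$
are pointwise Lipschitz wherever (20) holds. By Stepanov's theorem [9, 3.1.9] they are differentiable almost everywhere. At points satisfying (20), differentiability can be tested on rational increments, so Fubini's theorem applies. Thus, for almost every $(v,w)$, both maps are differentiable there for $F$-almost every $z$. Fix such a point.

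Put
$$\psi(x,b,z)=g(x,z,H(x)+w+b)+\lambda\cdot h(x,z),\qquad \nu_N=(\mathsf E_{F^N}-\mathsf E_F)\psi .$$
Let $\gamma(z)$ and $\gamma'(z)$ be the gradients of $\psi(x(v+a,w+b),b,z)$ in $a$ and in $b$ at zero. They are square-integrable. By (20) and the Lipschitz property, $\gamma(z)$ is orthogonal to $\ker V_{vv}$. Write $\gamma_N=(\mathsf E_{F^N}-\mathsf E_F)\gamma$, and define $\gamma_N'$ in the same way.

*Step 2: two expansions.* Suppose that $a,b=O_P(N^{-1/2})$, $x\in X$ and $x=x^*+V_{vv}a+V_{vw}b+o_P(N^{-1/2})$. Then
$$\nu_N(x,b)=\nu_N(x^*,0)+\gamma_N\cdot a+\gamma_N'\cdot b+o_P(N^{-1}).\tag{21}$$
Indeed, for fixed $\sqrt N(a,b)$ and $x=x(v+a,w+b)$, the remainder has variance $o(N^{-2})$ by dominated convergence. The general case follows from a finite net, (20), and (5) with $r$ of order $N^{-1/2}$.

Next put $\Lambda(x,b)=\Psi(x,w+b)-v\cdot x+V(v,w)-\lambda\cdot b$. By (6),
$$\Phi_N(x)=-V(v,w)+\Lambda(x,Z_N(x))+\nu_N(x,Z_N(x)).$$
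The definition of $V$ and (19) give, for all $x\in X$,
$$\Lambda(x,b)\ge a\cdot(x-x^*-V_{vw}b)-\tfrac12a^\top V_{vv}a-\tfrac12b^\top V_{ww}b+o(|a|^2+|b|^2).\tag{22}$$
The remainder does not depend on $x$, and equality holds at $x=x(v+a,w+b)$. The remainder is $O(|a|^2+|b|^2)$ on bounded sets. Taking for $a$ a small multiple of $x-x^*$, we get
$$\Lambda(x,b)\ge c|x-x^*|^2-C|b|^2\qquad(x\in X,\ |b|\le1).\tag{23}$$

*Step 3: a comparison point.* Let $b_N=Z_N(x^*)$ and $a_N=-V_{vv}^+\gamma_N$, where $V_{vv}^+$ is the pseudoinverse. The vector $a_N$ minimizes
$$Q_N(a)=\tfrac12a^\top V_{vv}a+\gamma_N\cdot a .$$
Define
$$x_1=x(v+a_N,w+b_N),\qquad b'=Z_N(x_1),\qquad x_2=x(v+a_N,w+b').$$
Relations (20) and (5) give successively
$$b'-b_N=O_P(N^{-1}),\qquad x_2-x_1=o_P(N^{-1/2}),\qquad Z_N(x_2)-b'=o_P(N^{-1}).$$
Since $\Lambda$ is Lipschitz in $b$, (20), (21) and the equality case of (22) yield
$$\Phi_N(x_2)=c_N+Q_N(a_N)+o_P(N^{-1}),\tag{24}$$
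where $c_N=-V(v,w)+\nu_N(x^*,0)+\gamma_N'\cdot b_N-\frac12b_N^\top V_{ww}b_N$.

*Step 4: the empirical solution.* Put $\hat b=Z_N(\hat x_N)$, which is $O_P(N^{-1/2})$. Combine $\Phi_N(\hat x_N)\le\Phi_N(x_2)$ with (23), (24) and assertion 3 of Lemma 2. This gives $\hat x_N-x^*=O_P(N^{-1/2})$. By (5), it follows that $\hat b=b_N+O_P(N^{-1})$ and $\Lambda(\hat x_N,\hat b)\le O_P(N^{-1})$.

Write
$$\hat x_N-x^*-V_{vw}\hat b=V_{vv}\hat a+t,\qquad t\in\ker V_{vv},\quad \hat a=O_P(N^{-1/2}).$$
If $t\neq0$, use (22) with $a=RN^{-1/2}t/|t|$. For each fixed $R$ we get $R\sqrt N|t|\le O_P(1)+o_P(1)$, where the $O_P(1)$ term does not depend on $R$. Hence $t=o_P(N^{-1/2})$.

Now (22) with $a=\hat a$, together with (21), gives
$$\Phi_N(\hat x_N)\ge c_N+Q_N(\hat a)+o_P(N^{-1}).$$
Comparison with (24) shows that $(\hat a-a_N)^\top V_{vv}(\hat a-a_N)=o_P(N^{-1})$. Therefore $V_{vv}\hat a=-\gamma_N+o_P(N^{-1/2})$. The assertion follows with
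$$\iota(z)=V_{vw}h(x^*,z)-\gamma(z).\qquad\square$$

**Remark 1.** The mean–variance criterion in (2) satisfies A.1, A.2 and A.3(2) whenever the loss is bounded and Lipschitz in $x$, with bounds having finite fourth moments. The shift only adds $\theta w^2$ to the objective, so Theorem 3 holds for almost every $v$ without any shift. In the Markowitz model, $v$ translates the mean returns. The empirical portfolio is therefore asymptotically normal for almost every mean vector, for any centered return law with finite fourth moments and any compact feasible set. Cardinality constraints and singular covariance matrices are allowed.

**Remark 2.** For the second criterion in (2) and convex $X$, condition A.4 holds if $f$ is linear in $x$. It also holds if $f$ is convex and $\theta\le\frac12$, because
$$\Psi=\theta w+\mathsf E_F\max\{H,\ (1-2\theta)H+2\theta f-2\theta w\}.$$
Here the shift does matter. Under A.1, Theorem 3 applies to the deviation $\mathsf E|f-\mathsf Ef-w|$ for almost every $(v,w)$. It makes no claim about the particular value $w=0$.

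**Remark 3.** Joint convexity in A.4 cannot be replaced by convexity in one of the two variables. Theorem 2 shows this for $x$. For $w$, take $X=[0,1]^2$ and
$$g=x_1^2/2+U(x_1,x_2)+3|x_2-y|.$$
For $|v_2|\le1$ and $w\in[0,1]$ the solution is $(x(v_1,w),w)$, so the same lower bound applies.
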